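\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[right=3cm,left=3cm]{geometry}
\newcommand{\JTO}{\mathsf{JTO}}
\newcommand{\MTO}{\mathsf{MTO}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\jo}[1]{[#1]^{\mathcal O}_i}
\newcommand{\until}{\mathbin{\mathcal U}}
\newcommand{\since}{\mathbin{\mathcal S}}
\newcommand{\Refl}{\mathsf{Ref}}

\begin{document}

\title{A conflict-tolerant realization theorem for the temporal logic of epistemic and normative justifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ghari's logic $\JTO$ combines linear time with epistemic and normative reasons. Its normative reasons have no sum operation. This allows different reasons to conflict, but it blocks the usual proofs of realization. We show that realization and conflict tolerance can be had together. We let constant specifications mix temporal, epistemic and deontic prefixes, since the original unmixed ones provably do not suffice. We then construct a decidable constant specification for which the forgetful projection of $\JTO$ is exactly the combination of linear temporal logic, multi-agent $\mathsf{S4}$, and multi-agent standard deontic logic with $\Ob(\Ob A\to A)$. At the same time, arbitrary obligations whose reasons are distinct variables remain jointly consistent. The realizations are not normal, as tolerance requires. Up to substitution of terms, each constant is a normative reason for at most three formulas. Three is optimal: with two, a fixed theorem of $\mathsf K$ has no provable realization. We apply the result to the Protagoras paradox.
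\end{abstract}

\section{Introduction}

Justification logics replace a modal operator by terms that record reasons (see \cite{AF19}). The \emph{forgetful projection} turns the terms back into the operator. A justification logic is a counterpart of a modal logic when the projections of its theorems are exactly the modal theorems. The hard half of such a statement is called a \emph{realization theorem}. The first was proved by Artemov for the Logic of Proofs and $\mathsf{S4}$ \cite{Art01}. The standard proofs, including Fitting's semantic proof \cite{Fit05} and Shamkanov's proof for the logic of transitive closure \cite{Sha25}, use the sum $s+t$ to merge reasons obtained in different cases.

For normative reasons \cite{FP19}, sum is a problem. If $s$ is a reason for $p$ and $t$ is a reason for $\neg p$, then $s+t$ is a reason for both, and the axiom of no conflicts is violated. Faroldi, Ghari, Lehmann and Studer \cite{FGLS21} showed that the consistency of conflicting obligations depends both on the available operations and on the constant specification. Ghari \cite{Gha21} combined their sum-free logic with the temporal justification logic of \cite{BGS17,Gha18} to obtain the logic $\JTO$. He showed that the assumptions of the Protagoras paradox are consistent in $\JTO$, although their forgetful projections are inconsistent in temporal deontic logic.

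No realization theorem is given in \cite{Gha21}, and without one this comparison is hard to assess. The contradiction might disappear because reasons have been made explicit, or merely because a logic without sum is too weak. The question is whether a logic of reasons can tolerate conflicts and still account for every theorem of the modal logic, including those which say that obligations never conflict.

We show that it can. Let $\MTO$ be the modal logic obtained by projecting the axioms of $\JTO$ and adding necessitation. We construct one decidable constant specification $\CS^*$ with the following properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item The forgetful projection of $\JTO_{\CS^*}$ is exactly $\MTO$.
\item Obligations whose reasons are distinct variables are logically independent, whatever their contents.
\item Up to substitution of terms, each constant is a normative reason for at most three formulas.
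\end{itemize}
The number three cannot be lowered, even if tolerance is given up (Theorem~\ref{thm:two}). The specification $\CS^*$ mixes temporal, epistemic and deontic prefixes, the resulting logic is not closed under substitution of formulas, and the realizations are not normal. Theorem~\ref{thm:limits} shows that unmixed specifications do not suffice and that the other two features are forced. Tolerance here means consistency: conflicting reasons may still be combined into a third reason for an unrelated formula.

The closest earlier result is due to Kuznets \cite{Kuz09}, who realized $\mathsf{S4}$ in the Logic of Proofs without sum, under a weak condition on the axiomatization. Conflicts do not arise there, since proofs are factive. We take from that work the idea of imitating sum by other means; Baur and Studer \cite{BS21} do this with application and a constant. Mixed prefixes extend a device used for internalization in \cite{BGS17}. Our treatment of positive and negative occurrences follows the semantic method of \cite{Fit05}.

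Two difficulties remain. First, a constant that justifies several formulas can turn a conflict between two reasons into a conflict within one. We isolate shapes of constants for which this never happens. Second, a sum-free term can be used only if even its idle arguments justify something. In the presence of $\Ob(\Ob A\to A)$, our terms must therefore contain proofs about their own constants, and these proofs seem to need more constants than the terms have. We break this circle with long rows of constants, each of which certifies its predecessor.

Sections~\ref{sec:lang} and~\ref{sec:ax} fix the language and the axioms. Section~\ref{sec:sem} introduces models and proves the criterion for tolerance. Section~\ref{sec:unfold} reduces a modal theorem to finitely many rules, and Section~\ref{sec:real} realizes these rules. Section~\ref{sec:limits} proves the negative results, and Section~\ref{sec:prot} returns to the Protagoras paradox.

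\section{Language}\label{sec:lang}

Fix agents $1,\dots,h$, where $h\ge1$, and countably infinite sets of constants $c$, variables $x$ and atoms $p$. Epistemic terms $t$, deontic terms $s$ and formulas $\varphi$ are as in \cite{Gha21}:
\begin{gather*}
t::=c\mid x\mid{!t}\mid t+t\mid t\cdot t,\qquad s::=c\mid x\mid\ddagger s\mid s\cdot s,\\
\varphi::=p\mid\bot\mid\varphi\to\varphi\mid\bigcirc\varphi\mid\ominus\varphi\mid\varphi\until\varphi\mid\varphi\since\varphi\mid[t]_i\varphi\mid\jo{s}\varphi .
\end{gather*}
The temporal operators are next, weak previous, until and since. Implication associates to the right and application to the left. The exact form of the abbreviations will matter:
\begin{gather*}
\neg\varphi:=\varphi\to\bot,\qquad\top:=\neg\bot,\qquad\varphi\vee\psi:=\neg\varphi\to\psi,\qquad\varphi\wedge\psi:=\neg(\neg\varphi\vee\neg\psi),\\
\varphi\leftrightarrow\psi:=(\varphi\to\psi)\wedge(\psi\to\varphi),\qquad\Box\varphi:=\neg(\top\until\neg\varphi),\qquad\boxminus\varphi:=\neg(\top\since\neg\varphi).
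\end{gather*}
A \emph{negation} is a formula $\psi\to\bot$. Thus $\top$, biconditionals and formulas $\Box\varphi$ are negations. The \emph{temporal necessities} are $\bigcirc,\ominus,\Box,\boxminus$. A \emph{substitution} replaces variables in epistemic terms by epistemic terms, and variables in deontic terms by deontic terms.

\emph{Modal formulas} have operators $K_i$ and $\Ob_i$ in place of $[t]_i$ and $\jo{s}$. This replacement sends $\varphi$ to its \emph{projection} $\varphi^\circ$, and $\varphi$ is a \emph{realization} of $\varphi^\circ$. A realization is \emph{normal} if the negative occurrences of modal operators receive distinct variables. A \emph{temporal formula} has neither modal nor justification operators. It is \emph{valid} if it is true at every time $n\in\mathbb N$ under every sequence of valuations.

\section{Axioms}\label{sec:ax}

The axioms of $\JTO$ are the propositional tautologies, the temporal axioms, and the following.

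\medskip\noindent\textbf{Axioms for epistemic reasons:}
\begin{gather*}
[t]_i(\varphi\to\psi)\to[t']_i\varphi\to[t\cdot t']_i\psi,\qquad[t]_i\varphi\to[t+t']_i\varphi,\qquad[t']_i\varphi\to[t+t']_i\varphi,\\
[t]_i\varphi\to\varphi,\qquad[t]_i\varphi\to[!t]_i[t]_i\varphi .
\end{gather*}
\textbf{Axioms for normative reasons} (application, no conflicts, obligated factivity):
\[
\jo{s}(\varphi\to\psi)\to\jo{s'}\varphi\to\jo{s\cdot s'}\psi,\qquad\jo{s}\varphi\to\neg\jo{s}\neg\varphi,\qquad\jo{\ddagger s}(\jo{s}\varphi\to\varphi).
\]
The rules are modus ponens and necessitation for the four temporal necessities.

We need only two facts about the temporal axiom schemes. First, they include distribution over implication for each temporal necessity, as well as
\[
\varphi\until\psi\leftrightarrow\psi\vee(\varphi\wedge\bigcirc(\varphi\until\psi)),\qquad\varphi\since\psi\leftrightarrow\psi\vee(\varphi\wedge\neg{\ominus}\neg(\varphi\since\psi)).
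\]
Second, with the tautologies and the rules they derive exactly the valid temporal formulas \cite{LP00,Gha18}.\footnote{In the axioms of \cite{Gha21} saying that $\varphi\until\psi$ implies ``sometime $\psi$'' and $\varphi\since\psi$ implies ``once $\psi$'', we read the conclusions as $\neg\Box\neg\psi$ and $\neg{\boxminus}\neg\psi$, as in the usual axiomatizations.}

\paragraph{\textbf{Constant specifications}.}
Let $\CS$ be a set of formulas. The \emph{principles} of $\CS$ form the least set that contains the axioms and $\CS$ and is closed under prefixing temporal necessities. We call $\CS$ a \emph{constant specification} if each member has the form $[c]_i\psi$ or $\jo{c}\psi$ with $\psi$ a principle. The logic $\JTO_\CS$ has the members of $\CS$ as further initial formulas. In \cite{Gha21}, each member of $\CS$ is an axiom preceded by epistemic operators only or by deontic operators only. We call such specifications \emph{unmixed}.

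\begin{definition}
$\CS$ is \emph{appropriate} if every principle is justified by some constant, for each agent and each of the two kinds of justification. It has \emph{ambiguity at most $w$} if, for all $c$ and $i$, the formulas $\varphi$ with $\jo{c}\varphi\in\CS$ have at most $w$ different projections.
\end{definition}

\paragraph{\textbf{The modal logic}.}
The logic $\MTO$ has the tautologies, the temporal axioms and the above rules. In addition it has distribution and necessitation for all $K_i$ and $\Ob_i$, and
\[
K_iA\to A,\qquad K_iA\to K_iK_iA,\qquad\Ob_iA\to\neg\Ob_i\neg A,\qquad\Ob_i(\Ob_iA\to A).
\]
It contains the logic $\mathsf{SDL}\oplus\mathsf{LTL}$ used in \cite{Gha21}. By induction on derivations, the projection of every theorem of every $\JTO_\CS$ is a theorem of $\MTO$.

\paragraph{\textbf{Basic properties}.}
Throughout, ``$\varphi$ \emph{follows from} $\psi_1,\dots,\psi_n$'' means that $\psi_1\to\dots\to\psi_n\to\varphi$ is a propositional tautology. We shall count the principles used in such inferences.

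\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\varphi$ follows from $\psi_1,\dots,\psi_n$ and $\boxtimes$ is a temporal necessity, then $\boxtimes\varphi$ follows from the $\boxtimes\psi_j$ and $n+1$ principles.
\item For either kind of justification, if $[c](\psi_1\to\dots\to\psi_n\to\varphi)\in\CS$, then $[c\cdot t_1\cdots t_n]\varphi$ follows from the $[t_j]\psi_j$ and $n+1$ principles.
\item Each of $\Box\psi\to\psi$, $\boxminus\psi\to\psi$ and $[t]_i\psi\to\psi$ follows from one axiom. Every principle follows from two principles that are negations.
\item Every theorem follows from finitely many principles. For each valid temporal formula there is a number $n$ such that each of its instances follows from $n$ principles.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, use $\boxtimes(\psi_1\to\dots\to\psi_n\to\varphi)$ and $n$ distribution axioms. For 2, use $n$ application axioms. For 3, use the two displayed biconditionals and factivity. In particular, a principle $\psi$ follows from $\Box\psi$ and a biconditional. Item 4 is proved by induction on derivations, using 1. The number obtained depends only on the shape of the derivation. \qed
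\end{proof}

\section{Semantics}\label{sec:sem}

We use simple models in the style of Mkrtychev \cite{Mkr97}. Fix $\CS$ and an agent $i$.

\begin{definition}
Let $\Gamma$ be a set of \emph{assumptions} $s:\varphi$. The relation $\Gamma\Vdash_i s:\varphi$ is the least relation that contains $\Gamma$, contains $c:\varphi$ whenever $\jo{c}\varphi\in\CS$, contains all $\ddagger s:(\jo{s}\varphi\to\varphi)$, and leads from $s:(\varphi\to\psi)$ and $s':\varphi$ to $s\cdot s':\psi$. If $\Gamma\Vdash_i s:\varphi$, we call $\varphi$ a \emph{type} of $s$. The set $\Gamma$ is \emph{conflict-free} for $i$ if no term has two types $\varphi$ and $\neg\varphi$.
\end{definition}

Our models have time $\mathbb N$, a valuation at each time, and the usual clauses for Boolean and temporal operators.
\begin{itemize}
\item In an \emph{erasure model}, $[t]_i\varphi$ and $\jo{s}\varphi$ are true exactly when $\varphi$ is. Truth then depends only on the projection.
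\item An \emph{evidence model} also has a conflict-free set $\Gamma_{n,i}$ for each time $n$ and agent $i$. Here $[t]_i\varphi$ is true exactly when $\varphi$ is, and $\jo{s}\varphi$ is true at $n$ iff $\Gamma_{n,i}\Vdash_i s:\varphi$.
\end{itemize}
When no time is mentioned, we mean time $0$.

\begin{lemma}\label{lem:sound}
Theorems of $\JTO_\CS$ are true at all times in models of both kinds. If all formulas assumed in $\Gamma$ are true in an erasure model, then so are all types, and hence $\Gamma$ is conflict-free.
\end{lemma}
\begin{proof}
The axioms are true at all times, by inspection. In evidence models, the deontic axioms hold by the definition of $\Vdash_i$ and by conflict-freeness. By induction on length, all principles are true at all times, and the rules preserve this. The second claim is an induction on $\Vdash_i$. \qed
\end{proof}

\begin{definition}
$\CS$ is \emph{tolerant} if every set of assumptions $x:\varphi$ with pairwise distinct variables $x$ is conflict-free for every agent.
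\end{definition}

\begin{lemma}\label{lem:free}
Let $\CS$ be tolerant and let $\chi$ be a satisfiable temporal formula. Replace some atoms of $\chi$ uniformly by assertions $\jo{x}\varphi$, with distinct variables for distinct atoms. The result is consistent in $\JTO_\CS$.
\end{lemma}
\begin{proof}
Take a sequence of valuations satisfying $\chi$ at some time. Put $x:\varphi$ in $\Gamma_{n,i}$ when the atom replaced by $\jo{x}\varphi$ is true at $n$. This defines an evidence model. A variable has no types other than the assumed one, so each assertion has the truth values of its atom. Apply Lemma~\ref{lem:sound}. \qed
\end{proof}

For example, $\jo{x}p\wedge\jo{y}\neg p$ and $\jo{x}\bot$ are consistent if $\CS$ is tolerant.

Fix an atom $p_0$ and put
\[
\theta:=p_0\to p_0,\qquad\varphi^\sharp:=\neg(\varphi\to\neg\top).
\]
The formulas $\varphi$ and $\varphi^\sharp$ follow from each other. However, $\psi^\sharp$ is never the formula $\neg(\varphi^\sharp)$, since that would require $\neg\top$ to be the formula $\bot$.

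\begin{definition}\label{def:safe}
A constant $c$ is \emph{safe} if, for each $i$, the set of all $\varphi$ with $\jo{c}\varphi\in\CS$ satisfies one of these conditions.
\begin{itemize}
\item[\rm(a)] All its members have the same projection.
\item[\rm(b)] All its members are principles that are negations.
\item[\rm(c$_n$)] All its members have the form $\psi_1\to\dots\to\psi_n\to\psi^\sharp$, for a fixed $n\ge0$.
\item[\rm(d)] Each member is $\theta\to\bot\to\top$, or is $\psi\to\bot\to\bot$ for some $\psi\ne\theta$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:safe}
If all constants are safe, then $\CS$ is tolerant.
\end{theorem}
\begin{proof}
Fix $i$ and assumptions on pairwise distinct variables. Add a fifth condition:
\begin{itemize}
\item[(e)] All members have the form $\jo{s}\varphi\to\varphi$.
\end{itemize}
The formulas allowed by (b)--(e) are implications different from $\theta$. So if a set satisfies one of the five conditions and contains $\theta$ or a justification assertion, then it satisfies (a). If it contains $\theta$, it is $\{\theta\}$.

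We show by induction that the set of types of every term satisfies one of the conditions. This is clear for variables, constants and terms $\ddagger s$. For $s\cdot s'$, consider the condition satisfied by $s$.
\begin{itemize}
\item If it is (a), then $s\cdot s'$ satisfies (a).
\item If it is (b) or (c$_0$), then the only possible type of $s\cdot s'$ is $\bot$.
\item If it is (c$_{n+1}$), then $s\cdot s'$ satisfies (c$_n$).
\item If it is (d), then $s\cdot s'$ has at most one type, because $s'$ cannot have both $\theta$ and another type.
\item If it is (e) and $s\cdot s'$ has a type, then $s'$ has a justification assertion as a type. So $s'$ satisfies (a), and then so does $s\cdot s'$.
\end{itemize}
Finally, none of the conditions allows both $\varphi$ and $\neg\varphi$. For (a), their projections differ. For (b), use Lemma~\ref{lem:sound}. For (c$_0$), this was noted above. Conditions (c$_{n+1}$) and (d) allow no negations. Under (e), antecedents are justification assertions, whereas members are implications. \qed
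\end{proof}

\section{Unfolding modal theorems}\label{sec:unfold}

Fix a theorem $A$ of $\MTO$. By a subformula we mean an occurrence in $A$. A \emph{box} is a subformula $K_iC$ or $\Ob_iC$.

An \emph{address} is a word over the agents with no two adjacent letters equal. Let $\alpha*i$ be $\alpha$ if $\alpha$ ends in $i$, and $\alpha i$ otherwise. The formula $A$ has the empty address $\varepsilon$. If $\Ob_iC$ has address $\alpha$, then $C$ has address $\alpha*i$. All other connectives preserve the address.

For each box $\beta$ take new atoms $\beta^+$ and $\beta^-$. Extend this notation to all subformulas by
\[
p^\pm=p,\qquad\bot^\pm=\bot,\qquad(B\to C)^\pm=B^\mp\to C^\pm,
\]
and let both translations commute with $\bigcirc,\ominus,\until,\since$. For a set $\Phi$ of boxes, $\Phi^-$ is the conjunction of the $\beta^-$ with $\beta\in\Phi$. If $\alpha$ ends in $i$, then $\Refl(\alpha)$ is the conjunction of $(\Ob_iC)^-\to C^-$ over the boxes $\Ob_iC$ of address $\alpha$.

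The \emph{rules at $\alpha$} are listed below. The displayed box has address $\alpha$. In (K), $\Phi$ is a set of $K_i$-boxes of address $\alpha$. In (O) and (D) it is a set of $\Ob_i$-boxes of address $\alpha$, and in (D) it is nonempty.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
&\text{premise}&\text{conclusion}\\[2pt]
\text{(T)}&\text{none}&(K_iB)^-\to B^-\\[2pt]
\text{(K)}&\Phi^-\to B^+&\Phi^-\to(K_iB)^+\\[2pt]
\text{(O)}&\bigwedge_{\Ob_iC\in\Phi}C^-\wedge\Refl(\alpha*i)\to B^+&\Phi^-\to(\Ob_iB)^+\\[2pt]
\text{(D)}&\bigwedge_{\Ob_iC\in\Phi}C^-\wedge\Refl(\alpha*i)\to\bot&\neg\Phi^-
\end{array}
\]
The premise of (K) has address $\alpha$, and those of (O) and (D) have address $\alpha*i$.

We build sets $H_\alpha$, starting from the conclusions of (T) at $\alpha$. An unused rule at $\alpha$ \emph{fires} if
\[
\textstyle\Box{\boxminus}\bigwedge H_{\gamma}\to P
\]
is valid, where $P$ is its premise and $\gamma$ is the address of $P$. Its conclusion is then added to $H_\alpha$. There are finitely many rules, so the process stops. Note that $\Box{\boxminus}G$ is true iff $G$ is true at all times.

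\begin{lemma}\label{lem:unfold}
When the process stops, $\Box{\boxminus}\bigwedge H_\varepsilon\to A^+$ is valid.
\end{lemma}
\begin{proof}
We define a Kripke model. Its worlds are the triples $w=(\alpha,\rho,n)$, where $\alpha$ is an address, $n\in\mathbb N$, and $\rho$ is a sequence of valuations under which $H_\alpha$ is always true. Atoms and temporal operators are evaluated along $\rho$. Let $K_i(w)$ be the set of $K_i$-boxes $\beta$ of address $\alpha$ with $\beta^-$ true at $w$, and define $\Ob_i(w)$ likewise.
\begin{itemize}
\item The $K_i$-successors of $w$ are the worlds $w'$ of address $\alpha$ with $K_i(w)\subseteq K_i(w')$.
\item The \emph{proper} $\Ob_i$-successors of $w$ are the worlds of address $\alpha*i$ that satisfy $\Refl(\alpha*i)$ and every $C^-$ with $\Ob_iC\in\Ob_i(w)$. If $\Ob_i(w)$ is empty, we add $w$ itself as a further $\Ob_i$-successor.
\end{itemize}
The first relation is a preorder. Every $\Ob_i$-successor is its own $\Ob_i$-successor; for proper successors this is what $\Refl$ says. The second relation is also serial. Otherwise some $w$ would have no successor, and $\Phi=\Ob_i(w)$ would be nonempty. The premise of (D) would then hold at all worlds of address $\alpha*i$. So $\neg\Phi^-\in H_\alpha$, although $\Phi^-$ is true at $w$. Thus $\MTO$ is sound for the model.

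For a subformula $B$ and a world $w$ of the same address, we claim that
\[
w\models B^-\quad\Longrightarrow\quad w\models B\quad\Longrightarrow\quad w\models B^+ .
\]
The proof is by induction on $B$. The Boolean cases are immediate, and the temporal operators are monotone.

If $(K_iC)^-$ is true at $w$, it is true at every $K_i$-successor. There $C^-$ is true by (T), and hence so is $C$. If $(\Ob_iC)^-$ is true at $w$, then all $\Ob_i$-successors are proper. They satisfy $C^-$, and hence $C$.

If $K_iC$ is true at $w$, then $C^+$ is true at all $K_i$-successors. So the premise of (K) with $\Phi=K_i(w)$ holds at all worlds of its address. The rule has therefore fired, and $(K_iC)^+$ is true at $w$. For $\Ob_iC$, use (O) and the proper successors in the same way.

Since $A$ is true at every world, $A^+$ is true at every world of address $\varepsilon$. This is the statement of the lemma. \qed
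\end{proof}

\section{Realization}\label{sec:real}

We describe constant specifications by \emph{tables}. An entry of a table \emph{gives} a formula $\varphi$ to a constant $c$, for an agent $i$. The table generates the least set $\CS$ that contains
\begin{itemize}
\item all substitution instances of $\jo{c}\varphi$, for each entry, and
\item $[c]_i\psi$, for every constant $c$, agent $i$ and principle $\psi$ of $\CS$.
\end{itemize}
We only give formulas that are already principles. Hence the generated set is a constant specification, and its principles are closed under substitution. Extending a table preserves principles and theorems.

Fix constants $d$ and $e$, and start with the table that gives $\theta$ to $d$ for every agent. The constant $d$ will realize all negative occurrences of boxes. The constant $e$ is used only in epistemic terms.

\subsection{Selectors}

Fix an agent $i$, deontic terms $s_1,\dots,s_n$ called \emph{leaves}, and $N\ge1$. Take new constants $q_1,\dots,q_N,g,f$ and put
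\[
u_l=q_l\cdot s_1\cdots s_n,\qquad S_1=u_1,\qquad S_{l+1}=g\cdot S_l\cdot u_{l+1},\qquad T=f\cdot S_N .
\]
We call $T$ a \emph{selector} with $N$ \emph{slots}. The term $T$ is fixed before any formula is given to its constants, so those formulas may mention $T$.

Choose a \emph{target} formula $\chi$ and an \emph{idle formula} $I_j$ for each leaf $s_j$. Give $I_1\to\dots\to I_n\to\top^\sharp$ to each $q_l$, give $\chi^\sharp\to\chi$ to $f$, and give to $g$ the three tautologies
\[
\chi^\sharp\to\top^\sharp\to\chi^\sharp,\qquad\top^\sharp\to\chi^\sharp\to\chi^\sharp,\qquad\top^\sharp\to\top^\sharp\to\top^\sharp .
\]
If $\chi$ follows from $X_1,\dots,X_n$, we may \emph{fill} slot $l$ with these formulas by giving $X_1\to\dots\to X_n\to\chi^\sharp$ to $q_l$. Each slot is filled at most once. So all these constants are safe and receive at most three formulas.

\begin{lemma}\label{lem:select}
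If a slot is filled with $X_1,\dots,X_n$, then $\jo{T}\chi$ follows from the formulas $\jo{s_j}I_j$, the formulas $\jo{s_j}X_j$, and at most $N(n+4)$ principles.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:basic}(2). The term $u_l$ of the filled slot justifies $\chi^\sharp$, and the others justify $\top^\sharp$. So the terms $S_{l'}$ justify $\top^\sharp$ for $l'<l$ and $\chi^\sharp$ for $l'\ge l$. Hence $T$ justifies $\chi$. \qed
\end{proof}

A tolerant logic does not prove $\neg\jo{x}\bot$. The next lemma supplies the consistency needed for rule (D).

\begin{lemma}\label{lem:trigger}
Let $\Psi$ be a conjunction of formulas $\jo{d}\psi$, and suppose that $\Psi\to\jo{T}\bot$ is a theorem. We can give two formulas to a new safe constant so that $\neg\Psi$ follows from this theorem and eight principles.
\end{lemma}
\begin{proof}
Some conjunct $\jo{d}\psi$ has $\psi\ne\theta$. Otherwise $\jo{T}\bot$ would be a theorem, but it is false in erasure models. Give $\psi\to\bot\to\bot$ and $\theta\to\bot\to\top$ to a new constant $z$. Assume $\Psi$. These two entries, $\jo{d}\theta$ and four application axioms yield $\jo{z\cdot d\cdot T}\bot$ and $\jo{z\cdot d\cdot T}\neg\bot$. This contradicts the axiom of no conflicts. \qed
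\end{proof}

\subsection{Rows}

Each use of a selector requires a proof that all its leaves justify their idle formulas. Such proofs will have to be stored in some of the leaves. We make this possible by using $m$ leaves of length about $k$ whose idle proofs are instances of a single proof with about $k$ principles. That proof needs to be stored only once.

Fix an agent $i$ and numbers $b,m\ge1$ and $k\ge m+2$. Take variables $x_0,\dots,x_k$ and new constants $c_{r,j}$, for $1\le r\le m$ and $0\le j\le k$. Let $\sigma_r$ replace each $x_j$ by $c_{r,j}$. The $r$-th \emph{row} is the term
\[
W_r=c_{r,0}\cdot c_{r,1}\cdots c_{r,k}.
\]
Let $\boxplus$ be the string of operators $\Box{\boxminus}[e]_1\cdots[e]_h$, and let $\lambda=h+2$ be its length. Define
\[
\tau_0=\top,\qquad\tau_j=\boxplus^b\jo{x_j}\tau_{j-1},\qquad I=(\tau_0\wedge\dots\wedge\tau_{k-1})^\sharp .
\]
For $j=1,\dots,k$ in turn, give $\tau_{j-1}\sigma_r$ to $c_{r,j}$. Each such entry makes $\tau_j\sigma_r$ a principle, so the next entry is allowed. All $\tau_j$ are negations. Give the tautology $(\tau_0\to\dots\to\tau_{k-1}\to I)\sigma_r$ to $c_{r,0}$. Finally, for $\nu\ge0$ put
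\[
\Theta_\nu=\{\boxplus^\nu\jo{x_j}\tau_{j-1}\mid1\le j\le k\}.
\]

\begin{definition}
A formula $\varphi$ not containing $x_0,\dots,x_k$ belongs to $\DD(\nu,a)$ if there is a formula $\Lambda$, its \emph{witness}, such that
\begin{enumerate}
\item $\Lambda$ follows from $\Theta_\nu$ and at most $ak$ principles, and
\item $\varphi$ follows from $\Lambda\sigma_1,\dots,\Lambda\sigma_m$.
\end{enumerate}
\end{definition}

Each $\sigma_r$ turns the members of $\Theta_\nu$ into principles. So every member of $\DD(\nu,a)$ is a theorem.

Put $F(a)=2a+3\lambda+2$. Let $E_a$ be $e$ applied to $(a+\lambda+1)k$ copies of $e$, and let $V_a$ be $e$ applied to $m$ copies of $E_a$. The point of the next lemma is that the indices of $\DD$ in it do not depend on $m$ or $k$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item If $\varphi$ does not contain $x_0,\dots,x_k$ and follows from formulas $\varphi_j\in\DD(\nu,a_j)$ and at most $k$ principles, then $\varphi\in\DD(\nu,1+\sum_ja_j)$.
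\item $\DD(\nu,a)\subseteq\DD(\nu+1,a+\lambda)$.
\item If $\varphi\in\DD(\nu,a)$, then $\Box\varphi$, $\boxminus\varphi$ and $[V_a]_{i'}\varphi$, for every agent $i'$, belong to $\DD(\nu+1,F(a))$.
\item $\bigwedge_r\jo{W_r}(I\sigma_r)\in\DD(0,2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take the conjunction of the witnesses and the principles. The substitution $\sigma_1$ preserves the given inference and fixes $\varphi$ and the $\varphi_j$.

2. By Lemma~\ref{lem:basic}(3), $\psi$ follows from $\boxplus\psi$ and $\lambda$ axioms.

3. Let $\boxtimes$ be $\Box$, $\boxminus$ or $[e]_{i'}$, and let $\pi$ be the part of $\boxplus$ after $\boxtimes$. As in 2, the witness $\Lambda$ follows from the $k$ formulas $\pi\psi$ with $\psi\in\Theta_\nu$ and from $(a+\lambda)k$ principles. We pad with $\top$ to make this number exact. Let $\Lambda'$ be $\Box\Lambda$, $\boxminus\Lambda$ or $[E_a]_{i'}\Lambda$, respectively. By Lemma~\ref{lem:basic}(1,2), $\Lambda'$ follows from the formulas $\boxtimes\pi\psi$, the $(a+\lambda)k$ principles prefixed by $\boxtimes$, and $(a+\lambda+1)k+1$ further principles. The prefixed principles are again principles. The formulas $\boxtimes\pi\psi$ follow from $\Theta_{\nu+1}$ and at most $\lambda k$ axioms.

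By Lemma~\ref{lem:basic}(1,2) again, the desired formula follows from $\Lambda'\sigma_1,\dots,\Lambda'\sigma_m$ and $m+1$ principles that do not contain $x_0,\dots,x_k$. The conjunction of $\Lambda'$ with these is a witness. We have used at most $(2a+3\lambda+1)k+m+2\le F(a)k$ principles.

4. The formula
\[
\jo{x_0}(\tau_0\to\dots\to\tau_{k-1}\to I)\to\jo{x_0\cdot x_1\cdots x_k}I
\]
follows from $\Theta_0$ and $k$ application axioms. Conjoin it with the $m$ members of $\CS$ given by the entries of the constants $c_{r,0}$. \qed
\end{proof}

\subsection{Realizing the rules}

\begin{lemma}\label{lem:extend}
Let $A$ be a theorem of $\MTO$. Every finite table extending the initial one can be effectively extended to a finite table under which a realization of $A$ is provable. Only new constants receive formulas, and each of them is safe and receives at most three.
\end{lemma}
\begin{proof}
We choose a variable-free term $T_\beta$ for each box $\beta$ of $A$. If $\beta$ has immediate subformula $C$, we read $\beta^-$ as $[d]C^-$ and $\beta^+$ as $[T_\beta]C^+$, with the justification operator corresponding to $\beta$. Under this recursive reading $A^+$ is a realization of $A$. By Lemma~\ref{lem:unfold} and temporal completeness, it suffices to make all members of all $H_\alpha$ provable.

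We treat the addresses occurring in $A$ in order of decreasing length. Fix $\alpha$, and suppose that the longer addresses have been treated. Only rules that fired are considered. Let $|A|$ be the length of $A$. Every selector below has $|A|$ copies of $d$ and $|A|$ copies of $\ddagger d$ among its leaves, with idle formulas $\theta$ and $\jo{d}\theta\to\theta$. When filling a slot, any leaf for which we name no formula gets its idle formula.

\medskip\noindent\emph{Step 1: the rules {\rm(O)} and {\rm(D)} with $\alpha*i\ne\alpha$.}
The premises of these rules have a longer address. They are therefore theorems, and follow from finitely many principles. Give each of these principles to a new constant, and use these constants as further leaves, each with its principle as its idle formula.

For a box $\beta=\Ob_iB$ of address $\alpha$, let $T_\beta$ be a selector with target $B^+$ and a slot for each of its rules. Fill the slot of a rule by assigning the formulas $C^-$, for $\Ob_iC\in\Phi$, to copies of $d$, and the conjuncts of $\Refl(\alpha*i)$ to copies of $\ddagger d$. Lemma~\ref{lem:select} and obligated factivity give the conclusion of the rule. For (D), use a selector with target $\bot$ and then Lemma~\ref{lem:trigger}. A box for which no rule fired gets the term $d$.

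\medskip\noindent\emph{Step 2: the parameters.}
Let $G_0$ be the conjunction of the conclusions from Step~1 and those of (T) at $\alpha$. List the remaining rules at $\alpha$ in the order in which they fired, with premises $P_l$ and conclusions $Q_l$, for $1\le l\le N$. If $N=0$, give the remaining boxes the term $d$, and we are done. Otherwise put $G_l=G_{l-1}\wedge Q_l$. Each $P_l$ has address $\alpha$, so
\begin{equation}\label{eq:temp}
\Box{\boxminus}G_{l-1}\to P_l
\end{equation}
is an instance of a fixed valid temporal formula, whatever terms we choose.

Put $b=3N$ and $a_0=1$, and for $1\le l\le N$ define
\begin{gather*}
a'_l=F(F(a_{l-1}))+1,\qquad m_l=2(a'_l+b\lambda+1),\\
a_l=a_{l-1}+F(a'_l)+3m_l+(b+3)\lambda+4 .
\end{gather*}
Let $m=\sum_lm_l$. These numbers depend only on $N$ and $\lambda$.

Below, ``boundedly many'' means at most a number that can be computed before $k$ is chosen. The formula $G_0$ follows from boundedly many principles, and so does \eqref{eq:temp}, by Lemma~\ref{lem:basic}(4). All other bounds will depend only on $|A|$, $N$ and $m$. Choose $k\ge m+2$ larger than all these bounds.

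Let $i$ be the last letter of $\alpha$, or any agent if $\alpha=\varepsilon$. All remaining deontic boxes and rules at $\alpha$ belong to $i$. Form rows $W_1,\dots,W_m$ for $i$, and reserve $m_l$ of them for rule $l$, disjointly. The terms are now fixed as follows.
\begin{itemize}
\item Every $K_{i'}$-box of address $\alpha$ gets the sum of $e$ and of the terms $e\cdot V_{a'_l}\cdot{!d}\cdots{!d}$. There is one such term for each rule $l$ of kind (K), and it has $|\Phi|$ copies of $!d$.
\item Every remaining box $\Ob_iB$ of address $\alpha$ gets a selector with $N$ slots and target $B^+$. Its leaves, besides the copies of $d$ and $\ddagger d$, are $m+1$ copies of each $W_r$, with idle formula $I\sigma_r$. One more such selector, with target $\bot$, serves the rules (D).
\end{itemize}

\medskip\noindent\emph{Step 3: the induction.}
We show that $G_l\in\DD(3l,a_l)$, extending the table as we go. For $l=0$ this is Lemma~\ref{lem:count}(1). Suppose it holds for $l-1$. Two uses of Lemma~\ref{lem:count}(3), followed by \eqref{eq:temp}, give
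\[
P_l\in\DD(3l-1,a'_l).
\]

Suppose first that rule $l$ is of kind (K), for an agent $i'$. Then $[V_{a'_l}]_{i'}P_l\in\DD(3l,F(a'_l))$. Given $\Phi^-$, the term $!d$ justifies each conjunct of $\Phi^-$. By Lemma~\ref{lem:basic}(2), the summand for rule $l$ then justifies $B^+$, and so does the whole sum. This takes boundedly many principles. Hence $Q_l\in\DD(3l,F(a'_l)+1)$.

Suppose now that rule $l$ is of kind (O) or (D). By Lemma~\ref{lem:count}(2), $P_l\in\DD(b,a'_l+b\lambda)$. Since $\Theta_b=\{\tau_1,\dots,\tau_k\}$, its witness $\Lambda$ follows from $\tau_1,\dots,\tau_k$ and a list of $(a'_l+b\lambda)k$ principles. Add the $m$ principles $\tau_k\sigma_r$ to the list. Replace each member of the list by two negations, using Lemma~\ref{lem:basic}(3), and pad with $\top$ to length $m_lk$. Index the result as $\psi_{r,j}$, where $r$ ranges over the rows reserved for rule $l$ and $1\le j\le k$.

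For each reserved $r$ put $L_r=(\psi_{r,1}\wedge\dots\wedge\psi_{r,k})^\sharp$. Give $\psi_{r,j}$ to $c_{r,j}$, and give $\psi_{r,1}\to\dots\to\psi_{r,k}\to L_r$ to $c_{r,0}$. Each of these constants now has two formulas, and it receives no more. The constant $c_{r,0}$ satisfies condition (c$_k$) of Definition~\ref{def:safe}, and the others satisfy (b).

The formula $\jo{W_r}L_r$ follows from $2k+1\le3k$ principles. Taking the conjunction over the reserved $r$ as a witness, we get
\begin{equation}\label{eq:work}
\bigwedge_{r\text{ reserved}}\ \bigwedge_{r'\le m}\jo{W_r}(L_r\sigma_{r'})\ \in\ \DD(0,3m_l).
\end{equation}

We now fill slot $l$ of the relevant selector. One copy of each row keeps its idle formula. The other $m$ copies of a reserved row $W_r$ get $L_r\sigma_1,\dots,L_r\sigma_m$. The copies of $d$ and $\ddagger d$ are treated as in Step~1.

The target follows from the assigned formulas. Indeed, fix $r'$. The formulas $\tau_1\sigma_{r'},\dots,\tau_{k-1}\sigma_{r'}$ follow from $I\sigma_{r'}$. The formula $\tau_k\sigma_{r'}$ and the $\sigma_{r'}$-instances of the original list follow from the $L_r\sigma_{r'}$. So every $\Lambda\sigma_{r'}$ follows, and hence so does $P_l$. The antecedent of $P_l$ is supplied by the copies of $d$ and $\ddagger d$.

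By Lemma~\ref{lem:select}, and Lemma~\ref{lem:trigger} in case (D), $Q_l$ follows from the formula in \eqref{eq:work}, the formula in Lemma~\ref{lem:count}(4), and boundedly many principles. Therefore
\[
Q_l\in\DD(0,3m_l+3)\subseteq\DD(3l,3m_l+3+b\lambda).
\]

In either case $G_{l-1}\in\DD(3l,a_{l-1}+3\lambda)$, so $G_l\in\DD(3l,a_l)$ by Lemma~\ref{lem:count}(1). Thus $G_N$ is a theorem, and so is every member of $H_\alpha$.

The construction is effective, because temporal validity is decidable \cite{LP00} and all required derivations can be found by search. \qed
\end{proof}

\begin{theorem}[Realization]\label{thm:main}
There is a constant specification $\CS^*$ such that, for every modal formula $A$,
\[
\MTO\vdash A\quad\text{iff}\quad\JTO_{\CS^*}\vdash\varphi\ \text{ for some }\varphi\text{ with }\varphi^\circ=A .
\]
Moreover, $\CS^*$ is tolerant, decidable, appropriate and closed under substitution. As a normative reason, each constant justifies only substitution instances of at most three formulas. In particular, $\CS^*$ has ambiguity at most three.
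\end{theorem}
\begin{proof}
Enumerate the theorems of $\MTO$, and also all formulas. At stage $n$, apply Lemma~\ref{lem:extend} to the $n$-th theorem. Then take $\top$ and those of the first $n$ formulas that are principles, and give each to a new constant, for all agents. Always use the first unused constants. Let $\CS^*$ be generated by the union of the tables.

Lemma~\ref{lem:extend} gives the direction from left to right, and the converse was noted in Section~\ref{sec:ax}. All constants are safe, so $\CS^*$ is tolerant by Theorem~\ref{thm:safe}. Every principle appears at a finite stage, so $\CS^*$ is appropriate. Closure under substitution and the bound three hold by construction.

The entries of a constant are complete at the end of the stage that introduces it, and every constant is eventually introduced. So membership of $\jo{c}\varphi$ in $\CS^*$ is decidable. Finally, $[c]_i\psi\in\CS^*$ iff $\psi$ is a principle, which is decidable by recursion on length. \qed
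\end{proof}

\section{Limits of realization}\label{sec:limits}

Three formulas were needed only for the constants $g$ in selectors. We show that no other construction can do with two. Fix an agent $i$. Let $j$ range over $1,\dots,6$, and let $J$ range over the twenty three-element subsets of $\{1,\dots,6\}$. Take distinct atoms $p_j,p'_j,q_J$, write $p_J$ for $\bigvee_{j\in J}p_j$, and put
\[
A_6:=\bigwedge_j(p'_j\to\Ob_ip_j)\wedge\bigwedge_J(\Ob_ip_J\to q_J)\ \to\ \bigwedge_J\bigwedge_{j\in J}(p'_j\to q_J).
\]
This is a theorem of $\mathsf K$.

\begin{theorem}\label{thm:two}
If $\CS$ has ambiguity at most two, then no realization of $A_6$ is provable in $\JTO_\CS$.
\end{theorem}
\begin{proof}
Suppose a provable realization assigns $s_j$ to $\Ob_ip_j$ and $t_J$ to $\Ob_ip_J$. By \emph{case $j$} we mean the set $\{s_j:p_j\}$. By Lemma~\ref{lem:sound} it is conflict-free, and $p_j$ is not a type of any term in another case.

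If $j\in J$, then $t_J$ has type $p_J$ in case $j$. To see this, take an evidence model that uses case $j$ for agent $i$ and the empty set for the other agents. Let $p'_j$ be the only true primed atom, and let $q_J$ be the only false atom among the $q_{J'}$. The consequent of the realization is false. So is its antecedent, and this requires $\jo{t_J}p_J$ to be true.

Define sets $\mathcal N(s)$ of at most two modal formulas. For a constant, take the projections of the formulas it justifies for $\Ob_i$. Put $\mathcal N(x)=\mathcal N(\ddagger s)=\emptyset$ and $\mathcal N(\ddagger s\cdot s')=\{B\mid\Ob_iB\in\mathcal N(s')\}$. For other applications, $\mathcal N(s\cdot s')$ consists of the consequents of the implications in $\mathcal N(s)$. By induction on $\Vdash_i$, every type of a term $s$ in case $j$ is the assumed type $p_j$, or comes directly from the clause for $\ddagger$, or has its projection in $\mathcal N(s)$.

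For $B\in\mathcal N(s_j)$, let $S(j,B)$ consist of $j$ and all cases in which $s_j$ has a type with projection $B$. There are at most twelve such sets. Choose a triple $J$ different from all of them. Let $M$ be an erasure model in which $p_j$ is false exactly for $j\in J$.

Call a term \emph{bad} if it has a type in each of the three cases of $J$, and two of these types have the same projection and are false in $M$. The term $t_J$ is bad. Let $s$ be a shortest bad term, and fix derivations of its three types.

Suppose that one derivation, in case $j$ say, is just the assumption. Then $s=s_j$. Since $p_j$ is not a type in another case, the two agreeing cases are those of $J\setminus\{j\}$. Let $B$ be their common projection. For the same reason, these two types are not assumed ones. They do not come from the clause for $\ddagger$, because they are false in $M$. So $B\in\mathcal N(s_j)$. In a case outside $J$, all types are true in $M$. Hence $S(j,B)=J$, contrary to the choice of $J$.

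So no derivation is just an assumption. As the assumed formulas are atoms, $s=u\cdot u_1\cdots u_n$, where $u$ is a constant or begins with $\ddagger$, and each derivation applies a type of $u$ that is true in $M$ to types of $u_1,\dots,u_n$. The three types of $u$ have at most two projections. For a constant this is the hypothesis. If $u$ begins with $\ddagger$, then $n\ge1$, since $s$ has a false type. The type of $u_1$ is then a justification assertion, so its projection lies in $\mathcal N(u_1)$, and it determines the projection of the type of $u$.

Take two cases in which the types of $u$ have the same projection. In these two cases the types of $s$ have the same projection too. One of the two cases belongs to the pair that makes $s$ bad, so these types are false in $M$. Hence some $u_l$ has types in these two cases that are false in $M$ and have the same projection. It also has a type in the third case. So $u_l$ is a shorter bad term, a contradiction. \qed
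\end{proof}

The next theorem accounts for the other special features of Theorem~\ref{thm:main}. Its last item is in the spirit of the collapse results of \cite{FGLS21}.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item If $\CS$ is unmixed, then $\Ob_iK_i\top$ has no provable realization.
\item If $\CS$ is tolerant, then $\neg(\Ob_ip\wedge\Ob_i\neg p)$ has no provable normal realization.
\item If $\CS$ is tolerant and $\Ob_i(p\to\neg p\to q)$ has a provable realization, then $\JTO_\CS$ is not closed under substitution of formulas for atoms.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $\jo{s}[t]_i\top$ is provable, then the evidence model with no assumptions gives $\emptyset\Vdash_is:[t]_i\top$. Modify an erasure model by making all epistemic assertions false. All axioms remain true, and so do axioms with deontic prefixes. Since $\CS$ is unmixed, all types derived from $\emptyset$ are true. But $[t]_i\top$ is false.

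2. This is immediate from Lemma~\ref{lem:free}.

3. Otherwise one term $s$ provably justifies both $p\to\neg p\to q$ and $p\to\neg p\to\neg q$. Given $\jo{x}p\wedge\jo{y}\neg p$, the term $s\cdot x\cdot y$ then justifies both $q$ and $\neg q$. This contradicts Lemma~\ref{lem:free}. \qed
\end{proof}

\section{The Protagoras Paradox}\label{sec:prot}

Euathlus agrees to pay Protagoras on winning his first case. He takes no cases, and Protagoras sues him. Let $i$ be Euathlus, and let the distinct variables $x,y,z$ stand for the agreement, a verdict for Protagoras and a verdict for Euathlus. The formalization in \cite{Gha21} says that
\[
\texttt{win-first}\leftrightarrow\jo{x}\texttt{pay}
\]
holds at all times, and that
\[
(\neg\texttt{win}\leftrightarrow\texttt{win-first})\wedge(\texttt{win}\to\jo{y}\texttt{pay})\wedge(\neg\texttt{win}\to\neg\jo{z}\texttt{pay})
\]
holds at time $10$. Here $\texttt{win}$ says that Protagoras wins the suit, and $\texttt{win-first}$ says that Euathlus wins his first case.

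Treat the three assertions as atoms. Make $\texttt{win}$ and $\jo{y}\texttt{pay}$ always true and all other atoms always false. This satisfies the assumptions, so they are consistent in $\JTO_{\CS^*}$ by Lemma~\ref{lem:free}. The same valuation satisfies the refined formalization of \cite{Gha21}, with persisting obligations and no payment at time $10$. That version was shown there to be consistent only when no constant is a normative reason.

The projections of the two displayed formulas imply that $\Ob_i\texttt{pay}$ is equivalent both to $\texttt{win}$ and to $\neg\texttt{win}$. So the modal formalization is inconsistent. By Theorem~\ref{thm:main}, every theorem of $\MTO$, and hence every modal inconsistency, has an explicit counterpart in $\JTO_{\CS^*}$. Ghari's solution therefore survives in a logic that realizes all of temporal deontic logic. It depends only on keeping the agreement and the verdicts apart as reasons.

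\end{document}
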